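# Monotone polynomial regression of any fixed degree from $v\log v$ observations

Claude

*Autonomous unpublished manuscript*

## Abstract

A polynomial of degree $k$ in $v$ variables has about $v^k/k!$ coefficients. We show that if it is monotone in every variable on the whole cube, then $O(v\log v)$ observations from a uniform random design suffice to estimate it in $L^2$. The degree $k\ge2$ and the relative accuracy are fixed, and they affect only the constant. The order $v\log v$ is optimal. Under a convexity constraint, by contrast, order $v^k$ observations remain necessary. The upper bound follows from an estimate of the metric entropy of monotone polynomials that is sharp in $v$. The constants are not explicit, and the estimator is not claimed to be computationally efficient.

**Keywords.** polynomial regression, monotonicity, shape constraints, sample complexity, metric entropy, tensors

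# 1 Introduction

Polynomial response surfaces become expensive as the number of factors grows. With $v$ factors, a cubic has of order $v^3$ coefficients and a quintic of order $v^5$. An unconstrained fit needs about as many experiments. It is often known beforehand, however, that the response is monotone in each factor.

Wahl and Espinasse [16] showed how to impose this knowledge on the entire domain with finitely many linear inequalities. They recommend the approach for problems with several variables and few experiments, and they discuss cubic models with up to about 80 variables. Their recommendation raises a quantitative question: how many experiments does monotonicity save?

Counting parameters suggests that it saves none, because the monotone polynomials have nonempty interior in the space of all polynomials of degree at most $k$. We prove that it removes the degree from the exponent. For a uniform random design, a fixed degree $k\ge 2$ and a fixed small relative error, the number of observations required is of order $v\log v$. This is one logarithm more than for linear regression. No sparsity, additivity or bound on the range is assumed, and the directions of monotonicity need not be known.

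The proof starts from the observation that a nonnegative polynomial cannot depend linearly on a nearly Gaussian quantity unless it also contains a higher power of that quantity. We apply this to the partial derivatives. A diffuse interaction between variables then forces a diffuse interaction of higher order. Since the degree is bounded, no such interaction can occur. The remaining interactions are organized in blocks of variables and can be described with $O(v\log v)$ bits.

Section 2 reviews earlier work. Section 3 treats degree 2 and states the main theorems. Section 4 contains the structural results for multilinear polynomials. Section 5 describes the estimator and the scope of the results, and Section 6 gives the examples behind the lower bounds. The remaining proofs are in the appendix.

# 2 Selected bibliography

For polynomial regression under shape constraints, [16] uses linear inequalities, while Curmei and Hall [4] use sums of squares. The latter prove consistency, and NP-hardness of fitting under derivative bounds from degree 3 on. Their consistency results concern a fixed number of variables.

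Without a bound on the degree, monotone regression suffers from the curse of dimensionality. Han, Wang, Chatterjee and Samworth [10] obtain squared errors of order $n^{-1/v}$ from $n$ observations, up to logarithms. On the discrete cube, Bshouty and Tamon [3] learn monotone Boolean functions from a number of examples exponential in about $\sqrt v$. Biau [1] treats bounded monotone functions under an additional Fourier condition.

The closest results are those of Eskenazis and Ivanisvili [6] and of Eskenazis, Ivanisvili and Streck [7]. They show that polynomials of fixed degree on $\{-1,1\}^v$ *with values in $[-1,1]$* can be learned from $O(\log v)$ examples, and they estimate the entropy of that class. Such polynomials are nearly sparse. Their normalization excludes even $v^{-1/2}\sum x_i$, and more generally the responses in which many small effects add up. We normalize in $L^2$, where sparsity fails. We are not aware of an earlier bound for monotone polynomials in this setting whose exponent of $v$ is independent of the degree.

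Several tools are borrowed. That a polynomial whose coefficient tensor has small flattenings behaves like a Gaussian variable is due to Nualart and Peccati [13], and was developed by De and Servedio [5]. Lemma 1(b) is a case of the iterated noncommutative Khintchine inequality [12, 9]. The greedy decomposition in Proposition 2 follows Frieze and Kannan [8]. The estimator combines a finite net with the median of means [11].

# 3 Monotone polynomials in many variables

A polynomial is *increasing* if all its partial derivatives are nonnegative on $[-1,1]^v$. It is *monotone* if it becomes increasing after changing the signs of some variables. Degree means total degree. The norm $\|f\|_2$ is taken with respect to the uniform probability on the cube.

## 3.1 First approach in degree 2

Consider $p(x)=\sum_i a_ix_i+\sum_{i<j}b_{ij}x_ix_j$, and put $b_{ji}=b_{ij}$. It is increasing exactly when
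$$a_i\ge\sum_{j\ne i}|b_{ij}|\qquad\text{for all }i.$$
Keep $b_{ij}$ only if $|b_{ij}|>\theta\min(a_i,a_j)$. At most $v/\theta$ interactions survive, and the squares of the others sum to at most $\theta\sum a_i^2$. So $p$ is close to a polynomial with $O(v)$ terms, whose positions take $O(v\log v)$ bits to record.

This argument fails in degree 3. The polynomial
$$v^{-1/2}\sum_i x_i+v^{-3/2}\sum_{i<j<l}x_ix_jx_l$$
is increasing, because $\sum_{j<l}x_jx_l\ge-v/2$ on the cube. A fixed share of its norm is spread evenly over $\binom v3$ coefficients.

## 3.2 Theorems in any fixed degree

Let $\mathcal M_{v,k}$ be the set of monotone polynomials of degree at most $k$ with $\|f\|_2\le1$. Let $N_{v,k}(\varepsilon)$ be the least number of $L^2$ balls of radius $\varepsilon$ that cover it. Throughout, $k\ge2$ and $v\ge2$.

**Theorem 1.** *For every $\varepsilon>0$ there is a constant $C(k,\varepsilon)$ such that, for all $v$,*
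$$\log N_{v,k}(\varepsilon)\le C(k,\varepsilon)\,v\log v .$$
*If $\varepsilon<1/6$ and $v$ is large, then $\log N_{v,k}(\varepsilon)\ge c\,v\log v$ with an absolute constant $c>0$.*

Now observe $n$ independent copies of $(X,Y)$, where $X$ is uniform on the cube and
$$Y=f(X)+\xi,\qquad \mathbb E[\xi\mid X]=0,\qquad \mathbb E[\xi^2\mid X]\le\sigma^2 .$$

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a constant $C(k,\varepsilon)$ with the following property. If $n\ge C(k,\varepsilon)\,v\log v$, there is an estimator $\hat f$ such that, for every monotone polynomial $f$ of degree at most $k$,*
$$\|\hat f-f\|_2\le\varepsilon\,(\|f\|_2+\sigma)$$
*with probability at least $1-e^{-v}$. The estimator is a monotone polynomial of degree at most $k$. It uses neither $\sigma$, nor $\|f\|_2$, nor the directions of monotonicity.*

The next theorem shows that this order is optimal, and that convexity brings no comparable gain.

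**Theorem 3.** *Let $\xi$ be standard normal and independent of $X$. There are $c,\varepsilon_0>0$, depending only on $k$, such that the following holds for large $v$ and for every estimator $\hat f$.*

1. *If $n\le c\,v\log v$, then $\mathbb P(\|\hat f-f\|_2\ge\varepsilon_0)\ge1/2$ for some increasing $f\in\mathcal M_{v,k}$.*
2. *If $n\le c\,v^k$, the same inequality holds for some polynomial $f$ of degree at most $k$ that is convex on the cube and has $\|f\|_2\le1$.*

# 4 Multilinear case

Theorem 1 will be reduced to multilinear polynomials, that is, polynomials of degree at most one in each variable. From now on, $C$ and $c$ denote positive constants that depend only on $k$ and on any displayed arguments. They never depend on $v$.

## 4.1 Notation

A tensor of order $\ell$ is an element $W$ of $(\mathbb R^v)^{\otimes\ell}$. Its $\ell$ index positions are called *legs*, and its Euclidean norm is $\|W\|$. For a nonempty proper set $S$ of legs, $\|W\|_S$ is the operator norm of the *flattening* of $W$: the matrix whose rows are indexed by the legs in $S$ and whose columns are indexed by the others.

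A *sign vector* is a uniform random element of $\{-1,1\}^v$. To *contract* some legs is to pair them with independent sign vectors, one for each leg.

Let $\mathcal K$ be the set of increasing multilinear polynomials $p$ of degree at most $k$ with $\|\nabla p(0)\|\le1$. For a tensor of order $\ell\ge 1$, put
$$\|W\|_*=\sup_{p\in\mathcal K}|\langle\nabla^\ell p(0),W\rangle| .$$
This seminorm measures how strongly the interaction $W$ can appear in an increasing polynomial. It is invariant under permutations of the legs, and it vanishes if $\ell>k$.

We use Bonami's inequality in the following form [14, Chapter 9]. If $F$ is a polynomial of degree at most $m$ in independent signs, with values in a Euclidean space, then the $L^q$ and $L^2$ norms of $\|F\|$ are equivalent for $1\le q<\infty$. The constants depend only on $m$ and $q$. In particular, if $F$ is scalar, has degree at most $k$ and satisfies $\mathbb EF^2\le1$, then
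$$\mathbb E\big[F^2\,1_{|F|>R}\big]\le C/R^2. \tag{1}$$

Let $g$ be multilinear of degree at most $k$ and nonnegative on the cube. Its $L^1$ norm on $\{-1,1\}^v$ is $g(0)$, so the Euclidean norm of its coefficients is at most $Cg(0)$. Hence, for any random $y\in[-1,1]^v$ with independent centered coordinates,
$$\mathbb E\|\nabla^mg(y)\|^2\le C\,g(0)^2\qquad(m\ge0). \tag{2}$$
Applying this to $g=\partial_ip$ and summing over $i$ gives
$$\mathbb E\|\nabla p(y)\|^2\le C\quad(p\in\mathcal K),\qquad \|W\|_*\le C\|W\|. \tag{3}$$

**Lemma 1.** *Let $W$ have order at most $k$. Let $W(y)$ be obtained by contracting some, but not all, of its legs.*

*(a) We have $\|W\|_*\le C\,(\mathbb E\|W(y)\|_*^2)^{1/2}$.*

*(b) If exactly two legs remain, then $\mathbb E\|W(y)\|_{\rm op}^4\le C\|W\|^2\max_S\|W\|_S^2$, where $S$ ranges over the sets that separate these two legs.*

The next lemma is the observation described in the introduction. For a tensor $Q$ of order $r$, put $\zeta(Q)=\max_i|Q_i|$ if $r=1$, and $\zeta(Q)=\max_S\|Q\|_S$ if $r\ge2$.

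**Lemma 2.** *Let $g$ be multilinear of degree at most $k$ and nonnegative on the cube. Let $Q$ have order $r\le k$ and $\|Q\|\le1$. Put $c_m=\langle\nabla^{mr}g(0),Q^{\otimes m}\rangle$. Then, for every $s\ge1$,*
$$|c_1|\le\Big(\frac1s+C(s)\,\zeta(Q)^{1/2}\Big)g(0)+s^k\sum_{m=2}^k|c_m| .$$

## 4.2 The case of matrices

Let $H$ be a symmetric matrix, and let $\mu_u\ge0$ be weights with
$$\sum_u\mu_u\le1,\qquad\sum_wH_{uw}^2\le\mu_u .$$
Indices of weight zero carry zero rows and are ignored. Suppose that the nonzero entries have integer labels $t(u,w)=t(w,u)$. In the application, the label records the order of magnitude of the entry relative to the weights.

Put $z_u(w)=H_{uw}/\sqrt{\mu_u}$. For each index $o$, define the matrix
$$M_o(u,w)=z_o(u)\,z_u(w)\,1_{t(u,w)\ge t(o,u)} .$$
Choose for each $o$ a function $\tau_o$ from the indices to $\mathbb Z\cup\{\infty\}$. Let $M_o'$ consist of the entries of $M_o$ with $t(o,u)=t(u,w)=\tau_o(w)$, and let $M_o''=M_o-M_o'$. Set
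$$\eta_o=\|M_o'\|_{\rm op}+\big\|\,|M_o''|\,\big\|_{\rm op},$$
where the absolute value is taken entry by entry.

**Lemma 3.** *For every $\delta>0$ there is $c(\delta)>0$ such that $\sum_o\mu_o\eta_o^2\le c(\delta)$ implies $\|H\|_*\le\delta$.*

The idea is to view $H$ as a path with one edge. Lemma 2 duplicates a path at its starting point. The resulting tree contains a longer path along which the labels still do not decrease, and the hypothesis allows Lemma 2 to be applied again. A path with $k$ edges has order $k+1$ and cannot appear in a polynomial of degree $k$.

## 4.3 Generalization to tensors

Let $W$ have order $\ell$, with $2\le\ell\le k$. A *cut* is a set $S$ of legs with $1\in S$ and $2\notin S$. For a set $U$ of indices, $W[U]$ is obtained from $W$ by setting to zero the entries whose first two indices are not both in $U$. We write $\mu(U)=\sum_{u\in U}\mu_u$.

**Proposition 1.** *For every $\delta>0$ there is $\gamma=\gamma(k,\delta)>0$ with the following property. Suppose that $\sum_u\mu_u\le1$, that*
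$$\mu_u\ge\tfrac12\big(\|W(u,\cdot,\dots,\cdot)\|^2+\|W(\cdot,u,\cdot,\dots,\cdot)\|^2\big)\quad\text{for all }u, \tag{4}$$
*and that $\|W[U]\|_S^2\le\gamma\,\mu(U)$ for all sets $U$ and all cuts $S$. Then $\|W\|_*\le\delta$.*

It follows that any interaction visible in an increasing polynomial correlates with a sum of products over disjoint blocks.

**Theorem 4.** *For every $\delta>0$ there is $c(\delta)>0$ with the following property. If $W$ has order between $2$ and $k$, $\|W\|\le1$ and $\|W\|_*\ge\delta$, then there are a cut $S$ and disjoint sets $U_1,U_2,\dots$ such that*
$$\sum_b\|W[U_b]\|_S^2\ge c(\delta).$$

The sets $U_b$ take $O(v\log v)$ bits to record, and the factors have lower order. This permits an induction on the order. For that purpose, put $[W]=\sup_\Gamma\|\Gamma W\|_*$, where $\Gamma$ ranges over the diagonal matrices with entries in $[-1,1]$, acting on the first leg.

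**Proposition 2.** *For $1\le\ell\le k$ and $\varepsilon>0$, the Euclidean unit ball of tensors of order $\ell$ can be partitioned into at most $\exp(C(\varepsilon)\,v\log v)$ cells, each of diameter at most $\varepsilon$ for $[\,\cdot\,]$.*

# 5 Practical considerations

## 5.1 Other designs and other constraints

1. The upper bound of Theorem 1 extends to independent coordinates with any common law on an interval that has a finite moment of order $2k$. Monotonicity is then required on the product of the intervals, and the constant also depends on the law. This covers two-level and Gaussian designs. The necessary change is indicated after the proof.

2. Imposing the signs of the derivatives only at the observed points does not give the entropy bound. The polynomials whose gradient vanishes at $n$ given points form a space of dimension at least $\binom{v+k}{k}-vn$. For $k\ge3$ and $n=O(v\log v)$, this is still of order $v^k$.

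3. The accuracy is fixed while $v$ grows. For fixed $v$ and $\varepsilon\to0$, the entropy is governed by the full number of coefficients.

## 5.2 The estimator

Put $\theta=\varepsilon/4$. By Theorem 1, the monotone polynomials of degree at most $k$ and norm one contain a $\theta$-net $\mathcal N$ with $\log|\mathcal N|\le C(\varepsilon)\,v\log v$.

Split the observations into $B=\lceil8(\log|\mathcal N|+v)\rceil$ groups of size $\lfloor n/B\rfloor$. For $g\in\mathcal N$, let $\hat m(g)$ be a median of the $B$ group averages of $Yg(X)$. Choose $\hat g\in\mathcal N$ maximizing $\hat m$, and return
$$\hat f=\max(\hat m(\hat g),0)\,\hat g .$$

# 6 Examples

## 6.1 Increasing quadratics

Let $m=\lfloor v/2\rfloor$. For a permutation $\pi$ of $\{1,\dots,m\}$, put
$$f_\pi(x)=m^{-1/2}\Big(\sum_{i\le2m}x_i+\sum_{i\le m}x_i\,x_{m+\pi(i)}\Big).$$
This polynomial is increasing and $\|f_\pi\|_2^2=7/9$. If $\pi$ and $\pi'$ differ in at least $m/2$ places, then $\|f_\pi-f_{\pi'}\|_2\ge1/3$.

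At most $2^m\lceil m/2\rceil!$ permutations differ from a given one in fewer than $m/2$ places. For large $v$, a greedy choice therefore yields $\exp(c\,v\log v)$ increasing elements of $\mathcal M_{v,2}$ at mutual distance at least $1/3$.

## 6.2 Convex polynomials

Let $d=\binom vk$. Attach an independent random sign $\omega_A$ to each set $A$ of $k$ indices, and put
$$q_\omega(x)=d^{-1/2}\sum_A\omega_A\prod_{i\in A}x_i .$$
For a vertex $x$ of the cube and a unit vector $h$, the quantity $h^{T}\nabla^2q_\omega(x)h$ is a weighted sum of independent signs. Its variance is at most
$$\frac{k^2}{d}\sum_A\ \sum_{i\ne j\in A}h_i^2h_j^2\le\frac C{v^2}.$$
Apply Hoeffding's inequality at the $2^v$ vertices and on a $\frac14$-net of the sphere with at most $9^v$ points. With probability at least $1/2$, we get $\|\nabla^2q_\omega\|_{\rm op}\le C_1v^{-1/2}$ at all vertices. By multilinearity the bound then holds on the whole cube. For these $\omega$, the polynomial
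$$q_\omega+C_1v^{-1/2}\sum_i(x_i^2-\tfrac13)$$
is convex and has norm at most $1+C_1$.

A Hamming ball of radius $d/4$ has probability at most $e^{-d/8}$. We can therefore choose $e^{d/8}/2$ such patterns $\omega$ at mutual Hamming distance at least $d/4$. They satisfy $\|q_\omega-q_{\omega'}\|_2^2\ge3^{-k}$. Dividing by $1+C_1$ gives, for large $v$, a family of $\exp(c\,v^k)$ convex polynomials in the unit ball at mutual distance at least $c$.

# 7 Perspectives and conclusions

For a uniform design, and at fixed degree and accuracy, monotonicity lowers the number of observations from order $v^k$ to order $v\log v$. This gives a precise asymptotic form to the expectation in [16] that shape knowledge can make up for scarce data.

Two questions remain. The first concerns $C(k,\varepsilon)$. Our proof makes several nested choices of parameters, and the resulting constant is far too large to guide a small experiment. We do not know whether it can be polynomial in $1/\varepsilon$.

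The second concerns computation. The estimator searches an exponentially large net. We prove no guarantee for constrained least squares, and we do not know how many observations a polynomial-time method requires.

# Appendix: proofs

### Lemma 1

*Proof.* (a) Let $W$ have order $\ell$. Suppose that $q\ge1$ legs are contracted with $y^1,\dots,y^q$, and let $m=\ell-q$. Put $y=(y^1+\dots+y^q)/(2q)$. For $p\in\mathcal K$, the polynomial $p_y(x)=p(y+x/2)$ is increasing and multilinear. Hence
$$|\langle\nabla^mp_y(0),W(y)\rangle|\le\|\nabla p_y(0)\|\,\|W(y)\|_* .$$
Orthogonality of the monomials in the signs gives
$$\mathbb E\langle\nabla^mp_y(0),W(y)\rangle=2^{-m}(2q)^{-q}\langle\nabla^\ell p(0),W\rangle .$$
The claim follows from the Cauchy–Schwarz inequality and (3).

(b) Write $\|M\|_{(4)}^4=\operatorname{tr}(MM^T)^2$. Let $M_a$ be matrices and $y_a$ independent signs. Expanding, and using $\operatorname{tr}(M_aM_b^T)^2\le\|M_aM_b^T\|^2$, gives
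$$\mathbb E\Big\|\sum_ay_aM_a\Big\|_{(4)}^4\le\operatorname{tr}\Big(\sum_aM_aM_a^T\Big)^2+2\operatorname{tr}\Big(\sum_aM_a^TM_a\Big)^2 .$$
The two traces are the values of $\|\cdot\|_{(4)}^4$ on the matrices obtained by adding $a$ to the column index and to the row index, respectively. Apply this to one contracted leg at a time. It bounds $\mathbb E\|W(y)\|_{(4)}^4$ by a constant times the sum of $\|\cdot\|_{(4)}^4$ over the flattenings that separate the two remaining legs. Finally, $\|M\|_{\rm op}^4\le\|M\|_{(4)}^4\le\|M\|_{\rm op}^2\|M\|^2$. ∎

### Lemma 2

*Proof.* Write $\zeta=\zeta(Q)\le1$ and $\rho=1/(2r)$. Take independent sign vectors $y^1,\dots,y^{r-1}$ and put
$$y=\rho\,(y^1+\dots+y^{r-1}),\qquad V=\pm s\,\rho^{1-r}\,Q(y^1,\dots,y^{r-1},\cdot)\in\mathbb R^v,$$
with the sign opposite to that of $c_1$. For $r=1$ this means $y=0$ and $V=\pm sQ$.

*Step 1: staying in the cube.* Let $\tilde V_j=V_j1_{|V_j|\le1/2}$. Then $g(y+\tilde V)\ge0$. We have $\mathbb EV_j^2\le C(s)\zeta^2$ and $\sum_j\mathbb EV_j^2\le C(s)$. Bonami's inequality gives
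$$\mathbb E\|V-\tilde V\|^2\le4\sum_j\mathbb EV_j^4\le C(s)\zeta^2 .$$
By Taylor's formula,
$$|g(y+V)-g(y+\tilde V)|\le\sum_{m=1}^k\|\nabla^mg(y)\|\,\|V\|^{m-1}\|V-\tilde V\| .$$
Hölder's inequality, Bonami's inequality and (2) now yield
$$\sum_{m=0}^k\frac1{m!}\,\mathbb E\langle\nabla^mg(y),V^{\otimes m}\rangle=\mathbb E\,g(y+V)\ge-C(s)\,\zeta\,g(0). \tag{5}$$

*Step 2: the main terms.* Expand $V^{\otimes m}$ as a sum over indices $j_{b,a}$, where $j_{b,a}$ is the coordinate of $y^a$ used in the $b$-th factor. Let $V^{[m]}$ be the part of the sum in which $j_{1,a},\dots,j_{m,a}$ are distinct for every $a$. Derivatives of $g$ with a repeated index vanish. Orthogonality of the monomials therefore gives
$$\mathbb E\langle\nabla^mg(y),V^{[m]}\rangle=(\pm s)^mc_m . \tag{6}$$

*Step 3: the other terms.* We claim that
$$\big(\mathbb E\|V^{\otimes m}-V^{[m]}\|^2\big)^{1/2}\le C(s)\,\zeta^{1/2}. \tag{7}$$
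The difference is zero unless $r,m\ge2$. By inclusion–exclusion, it is a signed sum of boundedly many terms. Each term is the expansion of $V^{\otimes m}$ restricted by a nonempty set of equalities $j_{b,a}=j_{b',a}$.

Consider one term. Keep one of its equalities, say $j_{1,a}=j_{2,a}$. Express each of the others as $1_{j=j'}=\mathbb E\,\epsilon_j\epsilon_{j'}$, using a new sign vector $\epsilon$ for each equality. When the new signs are fixed, each factor is still evaluated at $r-1$ independent sign vectors. Up to a constant $C(s)$, the term is thus an average over the new signs of
$$(Z_1^T\Gamma Z_2)\otimes V_3\otimes\dots\otimes V_m .$$
Here $\Gamma$ is a diagonal matrix of signs, and each $V_b$ has the law of $V$. Each of $Z_1,Z_2$ has the law of $Q$ contracted on all legs except $a$ and $r$.

The norm of this tensor is at most $\|Z_1\|_{\rm op}\|Z_2\|\prod_{b\ge3}\|V_b\|$. The first factor has $L^4$ norm at most $C\zeta^{1/2}$, by Lemma 1(b). The others have bounded moments of every fixed order. Hölder's inequality proves (7).

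Combining (2), (5), (6) and (7), we obtain
$$0\le g(0)-s|c_1|+\sum_{m=2}^ks^m|c_m|+C(s)\,\zeta^{1/2}g(0).$$
Dividing by $s$ finishes the proof. ∎

### Lemma 3

*Proof.* Consider any sequence of instances, in arbitrary dimensions, for which $\eta^2:=\sum_o\mu_o\eta_o^2$ tends to zero. We must show that $\|H\|_*\to0$. We shall use
$$\sum_wz_u(w)^2\le1,\qquad\sum_u\mu_uz_u(w)^2\le\mu_w,\qquad\sqrt{\mu_u}\,z_u(w)=\sqrt{\mu_w}\,z_w(u). \tag{8}$$

A *path tensor with $r$ edges* is a tensor of the form
$$\Psi(u_0,\dots,u_r)=\sqrt{\mu_{u_0}}\;1_{t_1\prec\dots\prec t_r}\prod_{a=1}^rz_{u_{a-1}}(u_a)\,\alpha_a(u_{a-1},t_a)\,\beta_a(u_a,t_a).$$
Here $t_a=t(u_{a-1},u_a)$, the functions $\alpha_a,\beta_a$ take values in $[-1,1]$, and each $\prec$ is either $\le$ or $<$. Write $\Psi=\sum_o\sqrt{\mu_o}\,e_o\otimes Q_o$. By (8), $\|Q_o\|\le1$.

Let $P_r$ be the supremum of $\|\Psi\|_*$ over the path tensors with $r$ edges. Then $\|H\|_*\le P_1$ and $P_k=0$. It suffices to show, for $1\le r<k$, that $P_{r+1}\to0$ implies $P_r\to0$.

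*Step 1: small flattenings.* We prove that, uniformly over path tensors with $r$ edges,
$$\sum_o\mu_o\,\zeta(Q_o)^2\to0. \tag{9}$$

Suppose first that $r=1$, and fix $\theta>0$. Call a pair $(o,u)$ with $H_{ou}\neq0$ light if
$$\sum_{w:\ t(u,w)\ge t(o,u)}z_u(w)^2\le\theta .$$
For fixed $u$, consider the light pair with the smallest label. Its defining inequality shows that the sum of $H_{ou}^2$ over all light pairs $(o,u)$ is at most $\theta\mu_u$. If $(o,u)$ is not light, then $z_o(u)^2\le\eta_o^2/\theta$, because row $u$ of $M_o$ has norm at most $\eta_o$. So the sum in (9) is at most $\theta+\eta^2/\theta$, and $\theta$ is arbitrary.

Suppose now that $r\ge2$, and fix a flattening of $Q_o$. After transposition, there is $a\geq 1$ such that $u_1,\dots,u_a$ are row indices and $u_{a+1}$ is a column index. Group the rows according to $(u_1,\dots,u_{a-1})$. The squared operator norm is at most the sum of the squared operator norms of the groups.

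Put $o'=u_{a-1}$, where $u_0=o$. The corresponding group equals $\prod_{b<a}z_{u_{b-1}}(u_b)$ times a block matrix. Its block for $(u_a,u_{a+1})=(u,w)$ has the form
$$M_{o'}(u,w)\;\lambda(u,t)\;\Phi(w,t),\qquad t=t(u,w).$$
Here $\lambda$ is a scalar with $|\lambda|\le1$. The matrix $\Phi(w,t)$ describes the rest of the path, and has Euclidean norm at most one.

On the entries of $M'_{o'}$, the label $t$ is determined by $u$ alone and also by $w$ alone. That part of the block matrix is $M_{o'}'\otimes I$ multiplied on both sides by block-diagonal contractions. Its norm is at most $\|M'_{o'}\|_{\rm op}$. The other part has norm at most $\|\,|M''_{o'}|\,\|_{\rm op}$.

The block matrix thus has norm at most $\eta_{o'}$. Summing with (8) gives $\sum_o\mu_o\|Q_o\|_S^2\le\eta^2$ for every $S$. This proves (9).

*Step 2: duplication.* Let $p\in\mathcal K$. Apply Lemma 2 to $g=\partial_op$ and $Q=Q_o$, multiply by $\sqrt{\mu_o}$, and sum over $o$. The Cauchy–Schwarz inequality and (9) give, for fixed $s$,
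$$|\langle\nabla^{r+1}p(0),\Psi\rangle|\le\frac1s+o(1)+s^k\sum_{m=2}^k\|\Psi_m\|_*, \tag{10}$$
where
$$\Psi_m=\sum_u\pm\sqrt{\mu_u}\;e_u\otimes Q_u^{\otimes m}$$
for suitable signs. The term $o(1)$ is uniform in $p$ and $\Psi$. Only the $m$ with $1+mr\le k$ contribute.

*Step 3: a longer path.* The tensor $\Psi_m$ consists of $m\ge2$ branches issued from $u$. Split it into $m$ pieces, according to the first branch whose initial edge has the smallest label.

Fix a piece. Let $(u,o)$ be that initial edge and $t$ its label. In this piece, the initial label $t'$ of each other branch is subject to $t\le t'$ or to $t<t'$. Keep the legs $o$ and $u$ together with one entire other branch, and contract all the remaining legs.

By the last identity in (8), the result has the form of a path tensor with $r+1$ edges starting at $o$. The only difference is that the two weights of its first edge are random and may exceed one:

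- $\alpha_1(o,t)$ contains the contracted remainder of the branch through $o$;
- $\beta_1(u,t)$ contains the $m-2$ fully contracted branches.

These weights are polynomials in disjoint families of signs. By (8), both have second moment at most one.

Replace each of the two weights by zero wherever its absolute value exceeds $R$. What remains is $R^2$ times a path tensor with $r+1$ edges. By (1) and (8), the discarded part has expected squared norm at most $C/R^2$. Lemma 1(a) and (3) give
$$\|\Psi_m\|_*\le C\,(R^2P_{r+1}+1/R).$$
If $P_{r+1}\to0$, then (10) yields $\limsup P_r\le1/s+Cs^k/R$. Let $R\to\infty$ and then $s\to\infty$. ∎

### Proposition 1

*Proof.* Consider a sequence of instances with $\gamma\to0$. Contract all legs of $W$ except the first two, and let $H$ be the symmetric part of the resulting random matrix. Symmetrization does not change $\|\cdot\|_*$. By Lemma 1(a), it suffices to prove that $\mathbb E\|H\|_*^2\to0$.

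Put $\nu_{uw}=\mathbb EH_{uw}^2$. By (4), $\sum_w\nu_{uw}\le\mu_u$. Hence the matrix $(\nu_{uw}/\sqrt{\mu_u\mu_w})$ has operator norm at most one. For deterministic sets $I$ and $J$, Lemma 1(b) and the hypothesis give
$$\mathbb E\|H_{I\times J}\|_{\rm op}^4\le C\gamma\,\mu(I\cup J)\,\mu(I). \tag{11}$$

*Step 1: labels.* Choose integers $D\to\infty$ so slowly that $\gamma D^{4D+2}\to0$. For $\nu_{uw}>0$, put $\kappa_{uw}=\nu_{uw}/(\mu_u\mu_w)$. For $t\in\mathbb Z$, put $K_t=D^{2(Dt+h)}$, with $h\in\{0,\dots,D-1\}$ to be chosen.

A pair is *in a gap* if $K_t/D^2\le\kappa_{uw}<K_t$ for some $t$. Each pair is in a gap for exactly one value of $h$. We choose $h$ so that these pairs have total $\nu$-mass at most $1/D$. Every other pair receives the label $t$ defined by
$$K_t\le\kappa_{uw}<K_{t+1}/D^2 .$$
For every $u$ and $t$, we then have $\mu\{w:t(u,w)=t\}\le1/K_t$.

*Step 2: pruning.* Fix $R\ge1$. Let $H^\circ$ be obtained from $H$ by setting to zero the rows and columns $u$ with $\sum_wH_{uw}^2>R\mu_u$. Let $E$ be the part of $H^\circ$ on the pairs that are in a gap or satisfy $H_{uw}^2>D^{1/4}\nu_{uw}$. Put $\tilde H=H^\circ-E$. Fourth moment bounds from Bonami's inequality give
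$$\mathbb E\|H-H^\circ\|^2\le C/R,\qquad\mathbb E\|E\|^2\le D^{-1}+CD^{-1/4}. \tag{12}$$

Define $z_u$, $M_o$ and $\eta_o$ from $\tilde H$ by the formulas of Section 4.2. We shall choose the functions $\tau_o$ so that
$$\mathbb E\sum_o\mu_o\eta_o^2\to0. \tag{13}$$
This will finish the proof. Indeed, Lemma 3 applies to $\tilde H/\sqrt R$ and shows that $\|\tilde H\|_*\to0$ in probability. Since $\|\tilde H\|_*\le C\sqrt R$, the convergence also holds in $L^2$. Then (3) and (12) give $\limsup\mathbb E\|H\|_*^2\le C/R$, and $R$ is arbitrary.

*Step 3: choice of $\tau_o$.* Fix $o$. Let $I_t=\{u:t(o,u)=t\}$, and put
$$m_t=\sum_{u\in I_t}\frac{\nu_{ou}}{\mu_o},\qquad q_t(w)=\sum_{u\in I_t:\ t(u,w)=t}\frac{\nu_{ou}}{\mu_o},\qquad J_t=\{w:q_t(w)>m_t/D\}.$$
These objects are deterministic. We have $\sum_w\mu_wq_t(w)\le m_t/K_t$, and
$$\sum_tm_t\le1,\qquad\mu(I_t)\le m_t/K_t,\qquad\mu(J_t)\le D/K_t . \tag{14}$$
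Let $\tau_o(w)$ be the largest $t$ with $w\in J_t$, or $\infty$ if there is none. By the pruning,
$$|z_o(u)z_u(w)|\le D^{1/4}\sqrt{\frac{\nu_{ou}}{\mu_o}}\sqrt{\frac{\nu_{uw}}{\mu_u}}=D^{1/4}\sqrt{\frac{\kappa_{ou}}{\kappa_{uw}}}\;\frac{\nu_{uw}}{\sqrt{\mu_u\mu_w}} . \tag{15}$$

*Step 4: the matrix $|M_o''|$.* Its entries $(u,w)$, with $u\in I_t$, fall into three groups.

(a) $t(u,w)>t$. Then $\kappa_{ou}/\kappa_{uw}\le D^{-2}$. By the second form of (15), this group has operator norm at most $D^{-3/4}$.

(b) $t(u,w)=t$ and $w\notin J_t$. Let $x,x'$ be unit vectors. By the first form of (15) and the Cauchy–Schwarz inequality, the bilinear form of this group is at most
$$D^{1/4}\Big(\sum_{u,w}x_u^2\frac{\nu_{uw}}{\mu_u}\Big)^{1/2}\Big(\sum_wx_w'^2\sum_{t:\ w\notin J_t}q_t(w)\Big)^{1/2}\le D^{-1/4}.$$

(c) $t(u,w)=t$ and $w\in J_t\cap J_{t'}$ for some $t'>t$. By (14), these $w$ have total weight at most $2D/K_{t+1}$. Also $\nu_{uw}/\mu_u\le\mu_wK_{t+1}/D^2$. For each $u$, the sum of $\nu_{uw}/\mu_u$ over these $w$ is therefore at most $2/D$. By (15), this group has squared Euclidean norm at most $2D^{-1/2}$.

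Hence $\|\,|M_o''|\,\|_{\rm op}\le4D^{-1/4}$.

*Step 5: the matrix $M_o'$.* Compare it with
$$N_o(u,w)=\frac{z_o(u)}{\sqrt{\mu_u}}\;H^\circ_{uw}\;1_{t(o,u)=\tau_o(w)} .$$
This matrix is block diagonal, and its block $t$ lies within $I_t\times J_t$. For $u\in I_t$ we have $z_o(u)^2/\mu_u\le D^{1/4}K_{t+1}$. By (11) and (14),
$$\mathbb E\|N_o\|_{\rm op}^4\le\sum_tD^{1/2}K_{t+1}^2\cdot C\gamma\,\frac{D+1}{K_t}\cdot\frac{m_t}{K_t}\le C\gamma D^{4D+2}\to0 .$$

The entries of $N_o-M_o'$, again with $u\in I_t$, also fall into three groups.

(d) The entries coming from $E$. Their squared Euclidean norm, summed over $o$ with weights $\mu_o$, is at most
$$\sum_{o,u,w}\tilde H_{ou}^2E_{uw}^2/\mu_u\le R\|E\|^2 .$$
The expectation tends to zero by (12).

(e) The entries coming from $\tilde H$ with $t(u,w)>t$. They are bounded as in (a).

(f) The entries coming from $\tilde H$ with $t(u,w)<t$. Here $w\in J_t$ and $\kappa_{uw}\le K_t/D^2$. For each $u$, the sum of $\nu_{uw}/\mu_u$ over these $w$ is at most $1/D$. By (15), this group has squared Euclidean norm at most $D^{-1/2}$.

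Together, Steps 4 and 5 prove (13). ∎

### Theorem 4

*Proof.* Define $\mu$ by equality in (4), and take $\gamma=\gamma(k,\delta/2)$ from Proposition 1. Choose a maximal family of disjoint nonempty sets $U_b$ such that
$$\max_S\|W[U_b]\|_S^2>\gamma\,\mu(U_b),$$
where the maximum is over cuts. Let $U$ be their union.

By maximality, $W[U^c]$ satisfies the hypotheses of Proposition 1. Hence
$$\delta/2\le\|W-W[U^c]\|_*\le C\,\mu(U)^{1/2}.$$
It follows that $\sum_b\max_S\|W[U_b]\|_S^2\ge c\gamma\delta^2$. There are fewer than $2^k$ cuts, so one of them carries a fixed fraction of this sum. ∎

### Proposition 2

*Proof.* We argue by induction on $\ell$. For $\ell=1$, use (3) and the usual volume bound for the Euclidean ball. Let $\ell\ge2$.

A *block product* is a tensor
$$\Phi=\sum_{b=1}^v\lambda_b\,A_b\otimes B_b,\qquad\sum_b\lambda_b^2\le1,\quad\|A_b\|\le1,\quad\|B_b\|\le1,$$
of the following kind. There is a cut $S$ such that each $A_b$ occupies the legs in $S$ and each $B_b$ the other legs. There are disjoint, possibly empty, sets $U_b$ such that the first leg of $A_b$ and the first leg of $B_b$ are supported in $U_b$. These are legs 1 and 2 of $\Phi$.

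*Step 1: decomposition.* Suppose that $\|W\|\le1$ and $[W]>\varepsilon/4$. Apply Theorem 4 to a suitable $\Gamma W$. Since $\|(\Gamma W)[U]\|_S\le\|W[U]\|_S$, we obtain a cut $S$ and disjoint sets $U_b$ with $\sum_b\|W[U_b]\|_S^2\ge c(\varepsilon)$. Discard the blocks on which $W$ vanishes.

Let $A_b,B_b$ be leading singular vectors of the flattening of $W[U_b]$. The tensors $A_b\otimes B_b$ are orthonormal. The orthogonal projection of $W$ on their span is a block product, and subtracting it lowers $\|W\|^2$ by at least $c(\varepsilon)$. Iterating, and padding with zero terms, we get
$$W=\Phi_1+\dots+\Phi_L+W',\qquad[W']\le\varepsilon/4,$$
where $L$ depends only on $k$ and $\varepsilon$.

It therefore suffices to partition the block products into $\exp(C(\varepsilon)v\log v)$ cells of diameter at most $\varepsilon/(2L)$. Each $W$ is then classified by the cells of $\Phi_1,\dots,\Phi_L$.

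*Step 2: coding a block product.* Fix one representation of each block product, and put
$$\bar A=\sum_b\lambda_bA_b,\qquad\bar B=\sum_b\lambda_bB_b .$$
These tensors have order less than $\ell$ and norm at most one. For a small $\theta\in(0,1)$, record:

- the cut and the sets $U_b$, for which there are at most $2^k(v+1)^v$ choices;
- the cell of $(\lambda_b)$ in a partition of the unit ball of $\mathbb R^v$ into at most $(C/\theta)^v$ sets of diameter at most $\theta$;
- the cells of $\bar A$ and $\bar B$ given by the induction hypothesis at accuracy $\theta$.

The number of possible records is at most $\exp(C(\theta)v\log v)$.

Suppose that $\Phi$ and $\Phi'$ have the same record. Then
$$\Phi-\Phi'=\sum_b(\lambda_bA_b-\lambda_b'A_b')\otimes B_b+\sum_b(\lambda_b'-\lambda_b)A_b'\otimes B_b+\sum_bA_b'\otimes(\lambda_bB_b-\lambda_b'B_b').$$
The middle sum has Euclidean norm at most $\theta$.

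Apply any $\Gamma$ to the first sum, and contract the legs of the $B_b$. The result is $\Gamma(\bar A-\bar A')$, with the slices whose first index lies in $U_b$ multiplied by the scalar $B_b(y)$. The slices with $|B_b(y)|\le R$ form a tensor of seminorm $\|\cdot\|_*$ at most $R\,[\bar A-\bar A']\le R\theta$. By (1), the other slices have expected total squared norm at most $C/R^2$. By Lemma 1(a) and (3), the first sum thus has seminorm $[\,\cdot\,]$ at most $C(R\theta+1/R)$.

The same bound holds for the third sum. There we contract the legs of the $\Gamma A_b'$, and the resulting scalars multiply the slices of $\bar B-\bar B'$ along its first leg.

With $R=\theta^{-1/2}$ we obtain $[\Phi-\Phi']\le C\sqrt\theta$. It remains to choose $\theta$ so that this is at most $\varepsilon/(2L)$. ∎

### Theorem 1

*Proof.* The lower bound follows from Section 6.1. For the upper bound, there are only $2^v$ choices of directions, so it is enough to treat increasing polynomials.

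For $1\le j\le k$, put
$$\varphi_j(x)=\frac1k\Big(\Big(\frac{1+x}2\Big)^j-\frac1{j+1}\Big).$$
These functions are increasing on $[-1,1]$, have mean zero, and satisfy $\sum_j|\varphi_j|\le1$. For $y\in[-1,1]^{kv}$, define
$$p_f(y)=\mathbb E\Big[f(X)\prod_{i=1}^v\Big(1+\sum_{j=1}^ky_{ij}\varphi_j(X_i)\Big)\Big].$$
This polynomial is multilinear. Its degree is at most $k$, because each monomial of $f$ involves at most $k$ variables and the $\varphi_j$ are centered.

It is also increasing. Indeed, $\partial p_f/\partial y_{ij}$ is an average, with nonnegative weights, of the covariance of $f(X)$ and $\varphi_j(X_i)$ given the other coordinates. Two increasing functions of one variable have nonnegative covariance.

Expand $f$ in products of orthonormal Legendre polynomials $L_0,L_1,\dots$. The matrix $G=(\mathbb E\,\varphi_jL_m)_{1\le j,m\le k}$ is invertible. The map $f\mapsto p_f$ applies $G^{\otimes|A|}$ to the coefficients that involve exactly the variables in a set $A$, and $|A|\le k$. Consequently, $\|f\|_2$ and the Euclidean norm of the coefficients of $p_f$ are equivalent, with constants depending only on $k$.

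There is thus a constant $C_0$ such that, for increasing $f\in\mathcal M_{v,k}$, the polynomial $p=p_f/C_0$ belongs to the class $\mathcal K$ in $kv$ variables, and each $T_\ell=\nabla^\ell p(0)$ has norm at most one. Classify $f$ by an interval of length $\theta$ containing $p(0)$, and by the cells of $T_1,\dots,T_k$ in Proposition 2 at accuracy $\theta<1$. There are at most $\exp(C(\theta)v\log v)$ classes.

If $f$ and $f'$ are in the same class, then
$$\|T_\ell-T_\ell'\|^2=\langle T_\ell,T_\ell-T_\ell'\rangle-\langle T_\ell',T_\ell-T_\ell'\rangle\le2\|T_\ell-T_\ell'\|_*\le2\theta .$$
Hence $\|f-f'\|_2\le C\sqrt\theta$, which is at most $\varepsilon$ for a suitable $\theta$. ∎

For the other designs of Section 5.1, replace the Legendre polynomials by the orthonormal polynomials of the coordinate law. A polynomial that is uncorrelated with the indicator of every half-line is almost surely constant. We can therefore choose at most $k$ centered increasing indicators, divided by $k$, for which the matrix $G$ is invertible. Using these as the $\varphi_j$, the proof is unchanged.

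### Theorem 2

*Proof.* Use the estimator of Section 5.2, and put $F=\|f\|_2+\sigma$. On the cube, polynomials of degree at most $k$ satisfy $\|g\|_4\le C\|g\|_2$ with $C$ independent of $v$ [2]. For $g\in\mathcal N$, the variable $Yg(X)$ therefore has mean $\langle f,g\rangle$ and variance at most $CF^2$.

Take $C(k,\varepsilon)$ so large that each group has at least $4C/\theta^4$ observations. By Chebyshev's inequality, each group average is within $\theta^2F$ of its mean with probability at least $3/4$. By Hoeffding's inequality and a union bound, with probability at least $1-|\mathcal N|e^{-B/8}\ge1-e^{-v}$,
$$|\hat m(g)-\langle f,g\rangle|\le\theta^2F\qquad\text{for all }g\in\mathcal N .$$

Some $g\in\mathcal N$ satisfies $\langle f,g\rangle\ge(1-\theta^2/2)\|f\|_2$. On the event above, $a=\max(\langle f,\hat g\rangle,0)$ thus satisfies $a\ge\|f\|_2-\frac52\theta^2F$. It follows that
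$$\|f-a\hat g\|_2^2=\|f\|_2^2-a^2\le2\|f\|_2(\|f\|_2-a)\le5\theta^2F^2 .$$
Also $\|\hat f-a\hat g\|_2\le\theta^2F$. Hence $\|\hat f-f\|_2\le4\theta F=\varepsilon F$. ∎

### Theorem 3

*Proof.* Let $\mathcal F$ be the family of Section 6.1 for part 1, and that of Section 6.2 for part 2. Choose $\varepsilon_0$ so that both families have mutual distances at least $2\varepsilon_0$. An estimate within distance less than $\varepsilon_0$ of $f\in\mathcal F$ then identifies $f$.

For $f,f'\in\mathcal F$, the Kullback–Leibler divergence between the laws of the sample is $n\|f-f'\|_2^2/2\le2n$. By Fano's inequality [15, Chapter 2], any rule for identifying $f$ errs, for some $f\in\mathcal F$, with probability at least
$$1-\frac{2n+\log2}{\log|\mathcal F|}.$$
This is at least $1/2$ in the stated ranges of $n$. ∎
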